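\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-Free Detection and Optimal Localization\\ of Higher-Order Change Points in Polynomial Time}
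\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in a $d$-dimensional distribution may show up only in a moment of order $k\ge3$ along an unknown direction. The existing tensor methods that localize such a change optimally must maximize a tensor form, which is NP-hard in general, and they need tail bounds in every direction. We remove both requirements. If the data have light tails in the direction of a standardized jump $\kappa$, a polynomial-time procedure finds all changes and localizes them at the minimax rate $\kappa^{-2}$ once the spacing $\Delta$ satisfies $\Delta\kappa^2\gtrsim d^{k/2}$, up to logarithms. The segment distributions are otherwise arbitrary, and false detections are controlled for all of them. More generally, with $n$ observations, time $n^{O(\ell)}$ suffices when
\[
 \Delta\kappa^2\gtrsim \ell\,(d/\ell)^{k/2},\qquad 1\le\ell\le d .
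\]
Up to logarithms, this curve matches a low-degree lower bound at every $\ell$ and the information-theoretic limit at $\ell=d$. The polynomial-time exponent $k/2$ is optimal if noisy $k$-XOR is hard.

The main step is a bound on the Rademacher complexity of a sum-of-squares relaxation of the $k$th powers of bounded vectors in an \emph{arbitrary} subspace. It extends semirandom XOR refutation from coordinate monomials to dense linear forms, for even and odd $k$. It also gives distribution-free agnostic prediction against bounded degree-$k$ polynomial networks in polynomial time from about $d^{k/2}$ samples.
\end{abstract}

\section{Introduction}

Changes in a mean or a covariance can be located in high dimension by linear algebra. From order three on, the jump is a tensor, and the direction that carries it cannot be read off from an eigendecomposition.

\citet{zc} encode the degree-three projection of a bounded density on $[-1,1]^d$ as a symmetric tensor. They detect an orthogonally decomposable (odeco) jump of rank $r$ and size $\gamma$ when the spacing is at least of order $rd/\gamma^2+\sqrt r\,d^{3/2}/\gamma$, and refine the location to accuracy $\gamma^{-2}$. Their score is the global maximum of a nonconvex function of a noisy tensor. As they point out, it is provably computable only under further structure, for instance when the directions are coordinate axes. \citet{luo} treat moments of any order for sub-Gaussian data. Their statistic is a tensor operator norm, which is NP-hard to compute \citep{hl}.

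This leaves a basic question. How long must the segments be if the direction is unknown and the procedure has to run in polynomial time? We answer it for every order $k$, up to logarithms and subject to a standard hardness assumption. The answer turns out to require no control of the distribution outside the changing direction.

Our procedure never estimates that direction. In each window it forms a semidefinite relaxation of the set of score vectors that a direction could assign to the observed points. The relaxation ignores the order of the points, so exchangeability reduces the statistical analysis to a random-sign inequality for a fixed point set. We prove this inequality for all point sets.

\paragraph{Contributions.}
Let $p$ be the dimension of a space of features, for example $p=d+1$ for affine functions, and put
\begin{equation}\label{eq:D}
 D_\ell=\ell\,(p/\ell)^{k/2},\qquad 1\le \ell\le p .
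\end{equation}
Thus $D_1=p^{k/2}$ and $D_p=p$.
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{A computable tensor deviation bound for arbitrary designs.} On any $N$ points, the level-$\ell$ relaxation has normalized Rademacher complexity $O(\sqrt{D_\ell\log N/N})$ (Theorem~\ref{thm:width}).
\item \textbf{Detection of multiple changes.} A scan running in time $n^{O(\ell)}$ recovers the number of changes when $\Delta\kappa^2\gtrsim D_\ell$, up to logarithms. Its threshold involves no property of the distributions (Theorem~\ref{thm:detect}).
\item \textbf{Minimax localization under the same condition.} One more semidefinite program per change gives error $O(\kappa^{-2})$, with an exponential tail and an absolute constant (Theorem~\ref{thm:refine}). No eigengap is needed. The result covers the full model of \citet{zc}.
\item \textbf{Optimality of the curve.} Standard lower-bound arguments show that $D_\ell$ cannot be reduced by more than logarithmic factors, in the senses stated in Section~\ref{sec:lower}.
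\end{enumerate}

\paragraph{Related work.}
Efficient projection methods exist for mean changes \citep{ws} and covariance changes \citep{wyr}. For order $k$ and independent data, the optimal localization theorem of \citet{luo} assumes $\Delta\gamma^2\gg d^2$, $\Delta\gamma\gg d^{(k+1)/2}$ and an eigengap. For $k=3$, our polynomial-time condition is weaker by a factor of at least $\sqrt d$, up to logarithms. They also allow temporal dependence and derive limit laws, which we do not. \citet{thz} study one-sample cumulant testing for sub-Gaussian vectors. They give efficient tests based on Frobenius norms, low-degree evidence for the threshold $d^{k/2}$, and an estimator built on a net of the sphere that attains the statistical rate. They do not consider localization.

Rademacher bounds for sum-of-squares relaxations were introduced for tensor completion by \citet{bm}; see also \citet{fr}. The curve \eqref{eq:D} is known for random constraint satisfaction problems and Gaussian tensors \citep{rrs,bgl,wem,hastings,sh}. The closest results to Theorem~\ref{thm:width} concern semirandom XOR \citep{agk,gkm,hkm}, where random signs multiply an arbitrary family of coordinate monomials. For odd $k$, those proofs decompose a hypergraph into regular pieces, a step that is unavailable for dense vectors. We know of no earlier bound of this order for arbitrary designs. From this literature we take symmetrized tensor powers, the Cauchy--Schwarz step for odd orders \citep{cgl}, and the idea of reweighting a random matrix \citep{hkm}. Our rule for selecting windows follows \citet{bcf} and \citet{pcv}.

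\section{Degree-$k$ changes and their witnesses}

\subsection{Piecewise distribution model}
Let $X_1,\dots,X_n$, $n\ge2$, be independent elements of a measurable space. There are change points $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ and laws $P_0,\dots,P_K$ with $X_i\sim P_j$ for $\eta_j<i\le\eta_{j+1}$. Write $\Delta_j=\min\{\eta_j-\eta_{j-1},\eta_{j+1}-\eta_j\}$.

Fix a degree $k\ge2$, a confidence parameter $\delta\in(0,1)$, and a $p$-dimensional linear space $\cA$ of measurable functions that contains the constants. Fix also an integer level $1\le\ell\le p$. These are the only inputs to the procedure besides the data. Unless stated otherwise, positive constants $c,C,C_0,C_1$ depend only on $k$. Set
\[
 \rho=D_\ell\log n+\log(1/\delta).
\]

\subsection{Witnesses}
\begin{definition}\label{def:witness}
Let $\kappa>0$ and $R\ge1$. A finite sum $q=\sum_s\lambda_sg_s^k$ with $g_s\in\cA$ is a \emph{$(\kappa,R)$-witness} for a change from $P$ to $Q$ if
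\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E_Pq^2\le1$, $\E_Qq^2\le1$ and $\E_Qq-\E_Pq\ge\kappa$;
\item $\sum_s|\lambda_s|\le R$;
\item $\max_s|g_s(X)|\le1$ with probability at least $1-\delta/n$ under both $P$ and $Q$.
\end{enumerate}
\end{definition}

The witness is unknown, and $\kappa$ is the signal-to-noise ratio available to an oracle who knows it. Nothing is required of the other members of $\cA$.

\begin{assumption}[Spacing]\label{ass:main}
For each $1\le j\le K$, the change from $P_{j-1}$ to $P_j$ has a $(\kappa_j,R_j)$-witness with
\[
 \Delta_j\kappa_j^2\ge C_1R_j^2\rho ,
\]
where $C_1$ is a sufficiently large constant.
\end{assumption}

In the two motivating examples, $R$ is polylogarithmic when the rank is bounded. For the second, let $\mu$ be the uniform law on $[-1,1]^d$. Let $H_3(x)$ be the symmetric tensor of \citet{zc}, whose coordinates in an orthonormal basis are the normalized Legendre polynomials of total degree at most three.

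\begin{proposition}[Examples]\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $\cA$ be the affine functions on $\R^d$, so $p=d+1$. Suppose that one $g\in\cA$ satisfies $\E\exp(|g|^\alpha)\le2$ under $P$ and $Q$ for some $\alpha>0$, and that $|\E_Qg^r-\E_Pg^r|\ge\gamma$ for some integer $1\le r\le k$. Then there is a witness with $\kappa=c_{k,\alpha}\gamma$ and $R=C\log^{k/\alpha}(2n/\delta)$.
\item Let $k=3$ and let $\cA$ be spanned by $1$ and $x_i,x_i^2,x_i^3$ for $i\le d$, so $p=3d+1$. Suppose that $P$ and $Q$ have $\mu$-densities at most $L$, and that $\E_QH_3-\E_PH_3=\sum_{s\le r}\lambda_sv_s^{\otimes3}$ with orthonormal $v_s$ and $\sum_s\lambda_s^2=\gamma^2>0$. Then there is a witness with $\kappa=\gamma/\sqrt L$ and $R=C\sqrt r\log^{3/2}(2Lrn/\delta)$.
\end{enumerate}
\end{proposition}

\section{Semidefinite CUSUM scores}

\subsection{The relaxation}
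Let $A$ be a linear subspace of $\R^N$. Consider polynomials in $(f,y)\in A\times\R^N$ of degree at most $4k^2\ell$. A \emph{pseudo-expectation} is a linear functional $\pE$ on these polynomials such that
\[
 \pE1=1,\qquad \pE h^2\ge0,\qquad \pE\,(f_j^2+y_j^2-1)h=0\quad(1\le j\le N)
\]
for all polynomials $h$ for which the expressions are defined. The auxiliary variables $y_j$ encode the constraints $|f_j|\le1$. Every monomial in the $f_j,y_j$ has pseudo-expectation in $[-1,1]$, so these functionals form a compact convex set. Define
\[
 \cB(A)=\operatorname{conv}\bigl\{\pm(\pE f_1^k,\dots,\pE f_N^k)\bigr\}\subset[-1,1]^N .
\]
Point evaluations show that $(f_1^k,\dots,f_N^k)\in\cB(A)$ for every $f\in A\cap[-1,1]^N$.

Optimization over $\cB(A)$ is a semidefinite program of size $(2N)^{O(k^2\ell)}$. As is customary, we count such a program as solvable in time polynomial in its size and disregard numerical precision.

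\subsection{The scan statistic}
For an integer interval $I$, put
\[
 \cB_I=\cB\bigl(\{(g(X_i))_{i\in I}:g\in\cA\}\bigr),\qquad
 \|z\|_I=\inf\{t>0:z\in t\cB_I\}.
\]
Permuting the observations in $I$ permutes the coordinates of $\cB_I$ in the same way. For a window $I=(t-h,t+h]\subset(0,n]$, the score is
\[
 W_{t,h}=\max_{z\in\cB_I}\Bigl\{\sum_{i=t+1}^{t+h}z_i-\sum_{i=t-h+1}^{t}z_i\Bigr\}.
\]
When $\cA$ consists of the affine functions, the score is invariant under invertible affine transformations of the data.

\section{Deviation inequalities for arbitrary designs}

Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs.

\begin{theorem}[Rademacher complexity of the relaxation]\label{thm:width}
For every $k\ge2$, every $1\le\ell\le p$ and every subspace $A\subset\R^N$ of dimension at most $p$,
\[
 \E\max_{z\in\cB(A)}\sum_{j=1}^N\eps_jz_j\le C\sqrt{N\,\ell\,(p/\ell)^{k/2}\log(2N)} .
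\]
\end{theorem}

The proof is in Appendix~\ref{app:width}. The difficulty lies in odd $k$. An odd tensor has no square flattening, and a rectangular one gives $p^{(k+1)/2}$ in place of $p^{k/2}$ at $\ell=1$. The Cauchy--Schwarz step replaces the tensor by a quadratic chaos in the signs, but for a general design the matrix of this chaos can have a large norm. We handle it in three steps.
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Sign-dependent weights.} After decoupling, we reweight the matrix by its conditional variance given the second copy of the signs. It then suffices to bound the pseudo-expectation of that variance.
\item \textbf{Capped Gram matrices.} A power $f_j^s$ can be treated as a product of $s$ variables or as a single variable. We work in a Hilbert space where the two representations coincide, and use the better one on each eigenspace of a Gram matrix. This takes the place of hypergraph regularity.
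\item \textbf{Vector-valued sums.} What remains is the squared length of a polynomial vector that is linear in the signs. Passing to its $\ell$th tensor power avoids losing a factor $\ell$.
\end{enumerate}

Exchangeability turns the theorem into a statement about data. Put $\tau(N)=C_0\sqrt{N\rho}$ with $C_0$ large enough.

\begin{corollary}[Distribution-free CUSUM deviation]\label{cor:dev}
Let $S,S'$ be disjoint subsets of an interval $I$ with $|S|=|S'|$. If the observations indexed by $S\cup S'$ have a common law, then with probability at least $1-\delta/(5n^2)$,
\begin{equation}\label{eq:dev}
 \max_{z\in\cB_I}\Bigl|\sum_{i\in S}z_i-\sum_{i\in S'}z_i\Bigr|\le\tau(|I|).
\end{equation}
\end{corollary}

The same argument applies outside change-point analysis.

\begin{corollary}[Agnostic prediction]\label{cor:learn}
Let $(X_i,Y_i)_{i\le2N}$ be i.i.d.\ from any law. Let the loss $\mathcal L(z,y)\ge0$ be convex and $1$-Lipschitz in $z$, with $\E\mathcal L(0,Y_1)<\infty$. Let $\widehat z$ be the minimizer of $\sum_{i\le N}\mathcal L(z_i,Y_i)$ over $R\,\cB_{(0,2N]}$ with least Euclidean norm. Then
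\[
 \E\mathcal L(\widehat z_{2N},Y_{2N})\le \E\mathcal L(q(X_1),Y_1)+CR\sqrt{D_\ell\log(2N)/N}
\]
for every $q=\sum_s\lambda_sg_s^k$ with $g_s\in\cA$, $|g_s(X_1)|\le1$ almost surely, and $\sum_s|\lambda_s|\le R$.
\end{corollary}

\section{Detection of multiple change points}

Call a window $(t-h,t+h]$ \emph{active} if $W_{t,h}>\tau(2h)$. Go through the active windows in order of increasing length, and select each one that is disjoint from those already selected. Let $\widetilde\eta_1<\dots<\widetilde\eta_{\widehat K}$ be the centers $t$ of the selected windows. We say that a window \emph{straddles} $\eta$ if it contains both $\eta$ and $\eta+1$.

\begin{theorem}[Multiple-change detection]\label{thm:detect}
For arbitrary segment laws, with probability at least $1-\delta$ every selected window straddles a change point. Under Assumption~\ref{ass:main}, there is an event $\Omega$ with $\Pp(\Omega)\ge1-4\delta$ on which
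\[
 \widehat K=K\qquad\text{and}\qquad|\widetilde\eta_j-\eta_j|\le\Delta_j/100\quad(1\le j\le K).
\]
\end{theorem}

\section{Refinement and optimal localization}

\subsection{Learning scores without a direction}
Put $\widetilde\eta_0=0$ and $\widetilde\eta_{\widehat K+1}=n$. Let $\widetilde\Delta_j$ be the distance from $\widetilde\eta_j$ to its nearer neighbor. If $\widetilde\Delta_j<8$, set $\widehat\eta_j=\widetilde\eta_j$. Otherwise let $b$ be the power of two in $(\widetilde\Delta_j/16,\widetilde\Delta_j/8]$, and let $t$ be a multiple of $b$ nearest to $\widetilde\eta_j$. Define a window and two anchor blocks by
\[
 I=(t-3b,t+3b],\qquad I_-=(t-3b,t-2b],\qquad I_+=(t+2b,t+3b].
\]
Write $\bar z_S$ for the average of $z$ over $S$. With $\lambda=2\tau(6b)/b$, solve the semidefinite program
\begin{equation}\label{eq:fit}
 \widehat\kappa=\max\Bigl\{\bar z_{I_+}-\bar z_{I_-}-\lambda\|z\|_I:\ \sum_{i\in I}z_i^2\le6b\Bigr\}.
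\end{equation}
If $\widehat\kappa=0$, set $\widehat\eta_j=\widetilde\eta_j$. Otherwise take the maximizer $z$, and let $Z_i$ be $z_i-(\bar z_{I_+}+\bar z_{I_-})/2$ clipped to $[-18/\widehat\kappa,18/\widehat\kappa]$. The refined estimate is
\[
 \widehat\eta_j\in\operatorname*{arg\,min}_{t-2b\le s\le t+2b}\ \sum_{t-2b<i\le s}Z_i .
\]
The program sees the central observations but makes no use of their order. This plays the role that sample splitting plays in other refinements.

\begin{theorem}[Optimal localization]\label{thm:refine}
Under Assumption~\ref{ass:main}, for every $1\le j\le K$ and $x>0$,
\[
 \Pp\bigl(\Omega\cap\{|\widehat\eta_j-\eta_j|\ge x/\kappa_j^2\}\bigr)\le8\exp(-10^{-5}x).
\]
In particular, with probability at least $1-5\delta$,
\[
 \widehat K=K\qquad\text{and}\qquad|\widehat\eta_j-\eta_j|\le\frac{10^5\log(8K/\delta)}{\kappa_j^2}\quad(1\le j\le K).
\]
Given the values of a basis of $\cA$ at the observations, the whole procedure runs in time $p^{O(1)}n^{O(k^2\ell)}$.
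\end{theorem}

The level $\ell$ and the weights $R_j$ affect the required spacing but not the final accuracy. Substituting Proposition~\ref{prop:examples} gives the following.

\begin{corollary}\label{cor:examples}
Suppose that every change is as in Proposition~\ref{prop:examples}(a), with size $\gamma_j$, and that
\[
 \Delta_j\gamma_j^2\ge C_{k,\alpha}\,D_\ell\log^{1+2k/\alpha}(2n/\delta).
\]
Then Theorem~\ref{thm:refine} holds with $\kappa_j=c_{k,\alpha}\gamma_j$. If instead every change is as in Proposition~\ref{prop:examples}(b), it holds with $\kappa_j=\gamma_j/\sqrt L$ provided that
\[
 \Delta_j\gamma_j^2\ge C\,Lr\,\frac{d^{3/2}}{\sqrt\ell}\log^4(2Lrn/\delta).
\]
\end{corollary}

For fixed $L$, $r$ and $\gamma_j$, the choice $\ell=1$ therefore reaches in polynomial time, up to logarithms, the spacing $d^{3/2}$ for which \citet{zc} need a global tensor maximizer. Larger levels reduce the spacing to about $d$.

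\subsection{Matching lower bounds}\label{sec:lower}
\citet{zc} show that the expected localization error is at least of order $\gamma^{-2}$ on a rank-one subfamily of Proposition~\ref{prop:examples}(b). So the rate in Theorem~\ref{thm:refine} is optimal. For the spacing condition we use a standard construction and the low-degree method \citep{kwb}.

Let $d=kd'$ and let $\cA$ be the affine functions on $\R^d$. Under $P^\circ$, the vector $x=(x_1,\dots,x_k)$ has independent blocks, each uniform on the signed coordinate vectors of $\R^{d'}$. For $u=(u_1,\dots,u_k)\in\{\pm1\}^{d}$ and $0<\kappa<1$, put
\[
 q_u(x)=\prod_{s=1}^k\ip{u_s}{x_s},\qquad dP^u=(1+\kappa q_u)\,dP^\circ .
\]
Under hypothesis $0$, all $n=2\Delta$ observations have law $P^\circ$. Under hypothesis $1$, $u$ is drawn uniformly and the last $\Delta$ observations have law $P^u$.

\begin{proposition}[Lower bound on the spacing]\label{prop:lower}
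The function $q_u$ is a $(\kappa,k^k/k!)$-witness for the change from $P^\circ$ to $P^u$. If $\Delta\kappa^2\le cD_\ell$, then
\[
 |\E_1T-\E_0T|\le\tfrac1{10}\sqrt{\operatorname{Var}_0T}
\]
for every statistic $T$ that is a sum of functions of at most $\ell$ observations each. When $\ell=p$, the inequality holds for all statistics.
\end{proposition}

Thus no procedure of any running time succeeds when $\Delta\kappa^2\le cp$. For smaller $\ell$, the proposition restricts only the stated class of statistics.

There is also a conditional bound for all polynomial-time procedures. A noisy $k$-XOR equation consists of $k$ independent uniform indices in $\{1,\dots,d'\}$ and a sign. The sign agrees with the product of the corresponding hidden signs with probability $(1+\kappa)/2$. For fixed $\kappa<1$ and $\epsilon>0$, it is widely conjectured that $(d')^{k/2-\epsilon}$ such equations cannot be distinguished in polynomial time from equations with uniform signs; see \citet{alek}, and \citet{kmow} for sum-of-squares evidence. Map an equation to the $k$ corresponding coordinate vectors, with uniform signs conditioned on their product being the observed sign. The result has law $P^u$, with equal blocks $u_s$, or law $P^\circ$. The first $\Delta$ observations can be simulated. Under the conjecture, the exponent $k/2$ at $\ell=1$ therefore cannot be lowered.

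\section{Discussion and limitations}

An unknown direction costs a factor of about $d^{k/2}$ in segment length for polynomial-time procedures, and nothing in the localization rate. These costs do not depend on the behavior of the data in other directions.

The programs are large even at $\ell=1$, the constants are not optimized, and we make no claim of practical speed. The lower bounds concern the general class of Definition~\ref{def:witness} with bounded $R$. We do not claim optimality in $R$, in the logarithms, or within the bounded-density submodel. If the changing projection has only finitely many moments, condition (iii) makes $R$ a power of $n$. Finally, the proofs use exchangeability within segments and do not cover dependent time series.

\appendix

\section{Proofs for the witnesses}

We use the polarization identity
\begin{equation}\label{eq:polar}
 g_1\cdots g_k=\frac{k^k}{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k
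 \Bigl(\frac1k\sum_{s=1}^k\sigma_sg_s\Bigr)^k .
\end{equation}
Its coefficients have absolute sum $k^k/k!$. The averages in it are bounded by one wherever all the $g_s$ are. Shorter products are padded with the constant $1\in\cA$.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Take $q=\pm c_{k,\alpha}g^r$, with $c_{k,\alpha}\le1$ small enough that $\E q^2\le1$ under both laws. For $t=\log^{1/\alpha}(2n/\delta)\ge1$, Markov's inequality gives $\Pp(|g|>t)\le\delta/n$. Apply \eqref{eq:polar} to $(g/t)^r$.

(b) We use two identities from \citet[Section 2]{zc}. First, $\E_\mu\ip{H_3}{B}^2=\|B\|_{\mathrm F}^2$ for symmetric $B$. Second, let $\phi_1,\phi_2,\phi_3$ be the normalized Legendre polynomials and let $v=(a,b)\in\R^{1+d}$ be a unit vector. Then $\ip{H_3(x)}{v^{\otimes3}}$ is a polynomial of degree at most three, with coefficients bounded by an absolute constant, in the functions
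\[
 \sum_ib_i\phi_1(x_i),\qquad \sum_ib_i^2\psi(x_i)\ \ (\psi=\phi_1^2,\phi_2),\qquad
 \sum_ib_i^3\psi(x_i)\ \ (\psi=\phi_1^3,\phi_1\phi_2,\phi_3).
\]
All six lie in $\cA$, and the last five are bounded by an absolute constant. By Hoeffding's inequality and the density bound, the first exceeds $t$ in absolute value with probability at most $2Le^{-t^2/6}$ under $P$ or $Q$.

Let $q=(\gamma\sqrt L)^{-1}\sum_s\lambda_s\ip{H_3}{v_s^{\otimes3}}$. The first identity and the density bound give $\E q^2\le1$ under both laws, and the mean gap is $\gamma/\sqrt L$. Take $t=C\sqrt{\log(2Lrn/\delta)}$, divide the six functions for each $v_s$ by $t$, and apply \eqref{eq:polar} to each monomial. Since $\sum_s|\lambda_s|\le\sqrt r\gamma$ and $L\ge1$, conditions (ii) and (iii) hold with $R=C\sqrt r\,t^3$.
\end{proof}

\section{Proof of the deviation inequality}\label{app:width}

\subsection{Conventions}
Put $m=\lfloor k/2\rfloor$, $\theta=p/\ell\ge1$ and $\Lambda=\log(2N)$. Euclidean norms are written $|\cdot|$. Inequalities between symmetric matrices refer to the semidefinite order, and all suprema are over pseudo-expectations.

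A \emph{polynomial vector} has entries that are polynomials in $(f,y)$. We compute modulo the relations $y_j^2=1-f_j^2$; reducing by them never raises the degree. Write $h\preceq h'$ if $h'-h$ is a sum of squares modulo these relations. Every polynomial squared below has degree at most $8m^2\ell\le2k^2\ell$, so $h\preceq h'$ implies $\pE h\le\pE h'$.

We use the following elementary rules. A positive semidefinite quadratic form evaluated at a polynomial vector is $\succeq0$. Relations $\preceq$ can be added, and multiplied by sums of squares. For polynomial vectors $x,x'$,
\[
 f_j^{2r}\preceq1,\qquad \ip x{x'}^2\preceq|x|^2|x'|^2,\qquad
 (\pE\ip x{x'})^2\le\pE|x|^2\,\pE|x'|^2 .
\]

Let $a_j$ be the orthogonal projection of the $j$th coordinate vector onto $A$. Then $f_j=\ip{a_j}f$, $\sum_ja_ja_j^\top\le I$ and $\sum_j|a_j|^2\le p$. Hence
\[
 J=\{j:|a_j|^2\le2p/N\}
\]
contains at least half of the indices. We will prove
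\begin{equation}\label{eq:goal}
 \E\sup\Bigl(\pE\sum_{j\in J}\eps_jf_j^k\Bigr)^2\le CND_\ell\Lambda .
\end{equation}
This implies the theorem. Indeed, $\pE$ restricts to a pseudo-expectation for the projection of $A$ onto the coordinates outside $J$. That subspace has dimension at most $p$ and at most $N/2$ coordinates. Iterating \eqref{eq:goal} and summing the square roots gives a convergent geometric series.

\subsection{A unit feature vector}
Define the polynomial vector
\[
 \varphi=\frac1{\sqrt{m+1}}\Bigl(1,\ \bigl(N^{-1/2}(f_j,y_j)^{\otimes r}\bigr)_{j\le N,\,1\le r\le m}\Bigr).
\]
It has degree $m$, at most $2^{m+1}N$ entries, and $|\varphi|^2=1$. Let $o$ and $w_{j,r}$ be the multiples of the coordinate vectors that pick out the entries $1$ and $f_j^r$:
\[
 \ip o\varphi=1,\quad|o|^2=m+1,\qquad \ip{w_{j,r}}\varphi=f_j^r,\quad|w_{j,r}|^2=(m+1)N .
\]
Put $u_j=\sum_{i=1}^N\ip{a_j}{a_i}w_{i,1}$. Then $\ip{u_j}\varphi=f_j$, and $|u_j|^2=(m+1)N|a_j|^2\le Cp$ for $j\in J$. From now on, the indices $i,j$ range over $J$.

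Let $\Sym$ denote the average over permutations $\pi$ of tensor slots, so that $|\Sym W|^2=\E_\pi\ip W{\pi W}$. For $0\le r\le m$,
\begin{equation}\label{eq:sym}
 |\Sym(u_j^{\otimes r}\otimes\varphi^{\otimes\ell})|^2\preceq C\theta^r .
\end{equation}
To see this, suppose that $\pi$ keeps exactly $s$ of the first $r$ slots among the first $r$. This has probability at most $\binom rs(r/\ell)^s$. The inner product is then $|u_j|^{2s}f_j^{2(r-s)}\preceq(Cp)^s$. Sum over $s$.

\subsection{A reweighted Khintchine inequality}
\begin{lemma}\label{lem:khin}
Let $B_j$ be fixed $n_1\times n_2$ matrices and let $\sigma>0$. There is a random variable $\zeta=\zeta(\eps)\ge0$ with $\E\zeta^2\le C\log(n_1+n_2)$ such that, for all $\eps$, all $\pE$ and all polynomial vectors $x,x'$ of degree at most $2k^2\ell$,
\[
 \Bigl|\pE\sum_j\eps_j\ip x{B_jx'}\Bigr|\le\frac\zeta\sigma
 \Bigl(\pE\Bigl[\sigma^2|x|^2+\sum_j|B_j^\top x|^2\Bigr]\Bigr)^{1/2}
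 \Bigl(\pE\Bigl[\sigma^2|x'|^2+\sum_j|B_jx'|^2\Bigr]\Bigr)^{1/2}.
\]
In particular, $x$, $x'$ and $\pE$ may depend on $\eps$.
\end{lemma}

\begin{proof}
Let $U=\sigma^2I+\sum_jB_jB_j^\top$, $V=\sigma^2I+\sum_jB_j^\top B_j$ and $\bar B_j=\sigma U^{-1/2}B_jV^{-1/2}$. Since $\sigma^2V^{-1}\le I$, we have $\sum_j\bar B_j\bar B_j^\top\le I$. Likewise $\sum_j\bar B_j^\top\bar B_j\le I$. Let $\zeta$ be the operator norm of $\bar B=\sum_j\eps_j\bar B_j$. Under these two variance bounds, the inequality for rectangular Rademacher series \citep{tropp} gives $\Pp(\zeta\ge t)\le(n_1+n_2)e^{-t^2/2}$. Finally,
\[
 \sum_j\eps_j\ip x{B_jx'}=\sigma^{-1}\ip{U^{1/2}x}{\bar BV^{1/2}x'},
\]
and the Cauchy--Schwarz inequality for $\pE$ completes the proof.
\end{proof}

\subsection{Vector-valued sums}
\begin{lemma}\label{lem:vector}
Let $0\le r\le m$. Let $v_j$ be fixed vectors with $\sum_j|v_j|^2\le\alpha$ and $\sum_jv_jv_j^\top\le\beta I$, where $\beta>0$. Then $Y=\sum_j\eps_jf_j^{m+r}v_j$ satisfies
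\[
 \E\sup\pE|Y|^2\le C\Lambda(\alpha\theta^r+\ell\beta\theta^m).
\]
\end{lemma}

\begin{proof}
We may assume that $v_j\in\R^N$. Define fixed linear maps $S_jw=\Sym(v_j\otimes w)$ on tensors of order $\ell-1$, and $F_{j,s}w=\Sym(u_j^{\otimes s}\otimes w)$ on tensors of order $\ell$. Set
\[
 B_j=S_j\otimes F_{j,r}F_{j,m}^\top,\qquad
 x=Y^{\otimes\ell}\otimes\varphi^{\otimes(\ell+r)},\qquad
 x'=Y^{\otimes(\ell-1)}\otimes\varphi^{\otimes(\ell+m)} .
\]
We have $S_j^\top Y^{\otimes\ell}=\ip{v_j}YY^{\otimes(\ell-1)}$ and $F_{j,s}^\top\varphi^{\otimes(\ell+s)}=f_j^s\varphi^{\otimes\ell}$. Therefore
\[
 \sum_j\eps_j\ip x{B_jx'}=\sum_j\eps_jf_j^{m+r}\ip{v_j}Y|Y|^{2\ell-2}=|Y|^{2\ell}.
\]
Moreover,
\[
 |S_jY^{\otimes(\ell-1)}|^2=\frac1\ell|v_j|^2|Y|^{2\ell-2}+\frac{\ell-1}\ell\ip{v_j}Y^2|Y|^{2\ell-4},
\]
where the last term is absent if $\ell=1$. Together with \eqref{eq:sym}, these identities give
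\[
 \sum_j|B_j^\top x|^2\preceq C\theta^m\beta|Y|^{2\ell},\qquad
 \sum_j|B_jx'|^2\preceq C\theta^r(\alpha/\ell+\beta)|Y|^{2\ell-2}.
\]
Write $t_s=\pE|Y|^{2s}$ and take $\sigma^2=C(\alpha\theta^r/\ell+\beta\theta^m)$. Lemma~\ref{lem:khin} yields
\[
 t_\ell\le2\zeta\sigma\sqrt{t_\ell t_{\ell-1}},\qquad \E\zeta^2\le C\ell\Lambda .
\]
For $1\le s<\ell$, Cauchy--Schwarz applied to $Y^{\otimes(s-1)}$ and $|Y|^2Y^{\otimes(s-1)}$ gives $t_s^2\le t_{s-1}t_{s+1}$. If $t_1>0$, it follows that all $t_s$ with $s\le\ell$ are positive and that $t_1\le t_\ell/t_{\ell-1}$. Hence $t_1\le4\zeta^2\sigma^2$ for every $\pE$.
\end{proof}

For even $k=2m$, take $v_j=1\in\R$, $\alpha=\beta=N$ and $r=m$. This proves \eqref{eq:goal}. The rest of this appendix treats $k=2m+1$.

\subsection{Capped Gram matrices}
Let $\sP$ be the orthogonal projection onto the span of the tensors $\varphi(f',y')^{\otimes(\ell+m)}$, where $(f',y')$ ranges over $A\times\R^N$. It is a fixed matrix, and $\sP=\sP\Sym$. Two tensors have the same image under $\sP$ if they have the same inner product with every $\varphi(f',y')^{\otimes(\ell+m)}$. Define
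\[
 \xi_j=\sP(u_j^{\otimes m}\otimes\varphi^{\otimes\ell}).
\]
By \eqref{eq:sym}, $|\xi_j|^2\preceq C\theta^m$.

\begin{lemma}\label{lem:cap}
There are fixed vectors $b_{j,s}$, $0\le s\le m$, with $b_{j,0}=1\in\R$ and
\[
 |b_{j,s}|^2\le C\theta^s,\qquad\sum_jb_{j,s}b_{j,s}^\top\le\frac N\ell I\qquad(1\le s\le m),
\]
such that for all polynomials $h_j$ of degree at most $m$,
\[
 \Bigl|\sum_jh_j\xi_j\Bigr|^2\preceq C\sum_{s=0}^m\Bigl|\sum_jh_jf_j^{m-s}b_{j,s}\Bigr|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: centering.} Define the polynomial matrix $H$ by $Hw=w-\ip w\varphi\,o$. Then $\ip{Hw}\varphi=0$, and $|Hw|^2\preceq C|w|^2$ for every polynomial vector $w$. For a polynomial tensor $U$ of order $s\le m$, put
\[
 \Xi_s(U)=\sP W,\qquad W=(H^{\otimes s}U)\otimes o^{\otimes(m-s)}\otimes\varphi^{\otimes\ell}.
\]
If $\pi$ sends one of the first $s$ slots to one of the last $\ell$, then $\ip W{\pi W}=0$, because that slot is contracted with $\varphi$. The remaining permutations have probability at most $(m/\ell)^s$. For them we use $\ip W{\pi W}\preceq|W|^2\preceq C|U|^2$, where the last bound follows by applying $H$ to one slot at a time. Thus
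\begin{equation}\label{eq:Xi}
 |\Xi_s(U)|^2\preceq|\Sym W|^2\preceq C\ell^{-s}|U|^2 .
\end{equation}
Since $u_j=Hu_j+f_jo$ and $\sP=\sP\Sym$,
\begin{equation}\label{eq:expand}
 \xi_j=\sum_{s=0}^m\binom msf_j^{m-s}\xi_{j,s},\qquad\xi_{j,s}=\Xi_s(u_j^{\otimes s}).
\end{equation}

\emph{Step 2: two bounds for the same vector.} Let $G_s$ be the positive semidefinite matrix with entries $\ell^{-s}\ip{u_i}{u_j}^s$. For a polynomial vector $\gamma=(\gamma_j)$ of degree at most $2m-s$, \eqref{eq:Xi} gives
\begin{equation}\label{eq:first}
 \Bigl|\sum_j\gamma_j\xi_{j,s}\Bigr|^2\preceq C\,\gamma^\top G_s\gamma .
\end{equation}
For $s\ge1$ there is a second representation,
\[
 \xi_{j,s}=\Xi_1\Bigl(\sum_{r=1}^s\binom sr(-f_j)^{s-r}w_{j,r}\Bigr).
\]
To check it, fix $(f,y)$ and pair both sides with $(\varphi')^{\otimes(\ell+m)}$, where $\varphi'=\varphi(f',y')$. Note that $\ip{Hw}{\varphi'}=\ip w{\varphi'}-\ip w\varphi$. The left side gives $(f_j'-f_j)^s\ip\varphi{\varphi'}^\ell$. The right side gives
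\[
 \sum_{r=1}^s\binom sr(-f_j)^{s-r}\bigl((f_j')^r-f_j^r\bigr)\ip\varphi{\varphi'}^\ell ,
\]
which is the same by the binomial theorem. The $w_{j,r}$ are orthogonal with squared length $(m+1)N$, so \eqref{eq:Xi} for $\Xi_1$ gives
\begin{equation}\label{eq:second}
 \Bigl|\sum_j\gamma_j\xi_{j,s}\Bigr|^2\preceq C\,\frac N\ell\,|\gamma|^2 .
\end{equation}

\emph{Step 3: capping.} For $s\ge1$, obtain $\bar G_s$ from $G_s$ by replacing each eigenvalue above $N/\ell$ by $N/\ell$. Let $\Pi$ be the projection onto the corresponding eigenvectors. Apply \eqref{eq:second} to $\Pi\gamma$ and \eqref{eq:first} to $\gamma-\Pi\gamma$. This gives
\[
 \Bigl|\sum_j\gamma_j\xi_{j,s}\Bigr|^2\preceq C\,\gamma^\top\bar G_s\gamma
 =C\Bigl|\sum_j\gamma_jb_{j,s}\Bigr|^2,
\]
where $b_{j,s}$ is the $j$th column of $\bar G_s^{1/2}$. These columns satisfy $|b_{j,s}|^2\le(G_s)_{jj}\le C\theta^s$ and $\sum_jb_{j,s}b_{j,s}^\top=\bar G_s\le(N/\ell)I$. For $s=0$, the corresponding bound with $b_{j,0}=1$ is \eqref{eq:first}. Take $\gamma_j=h_jf_j^{m-s}$ and sum over $s$ using \eqref{eq:expand}.
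\end{proof}

\subsection{The odd case}
\begin{proof}[Proof of \eqref{eq:goal} for $k=2m+1$]
\emph{Step 1: Cauchy--Schwarz and decoupling.} We have $\sum_j\eps_jf_j^k=\ip f{\sum_j\eps_jf_j^{2m}a_j}$ and $|f|^2\preceq N$. Hence
\[
 \Bigl(\pE\sum_j\eps_jf_j^k\Bigr)^2\le N\,\pE\sum_{i,j}\eps_i\eps_jQ_{ij},\qquad
 Q_{ij}=\ip{a_i}{a_j}f_i^{2m}f_j^{2m}.
\]
The map $\|h\|=\sup|\pE h|$ is a seminorm, and $\sum_j\|Q_{jj}\|\le p$. Let $\eps'$ be an independent copy of $\eps$. The decoupling inequality $\E\|\sum_{i\ne j}\eps_i\eps_jQ_{ij}\|\le4\E\|\sum_{i\ne j}\eps_i\eps_j'Q_{ij}\|$ \citep[Theorem 8.11]{fora} gives
\begin{equation}\label{eq:decouple}
 \E\sup\Bigl(\pE\sum_j\eps_jf_j^k\Bigr)^2\le N\bigl(5p+4\E\|Q\|\bigr),\qquad Q=\sum_{i,j}\eps_i\eps_j'Q_{ij}.
\end{equation}

\emph{Step 2: a matrix representation.} Let $L_jw=\sP(u_j^{\otimes m}\otimes w)$ on tensors of order $\ell$. Put $M_j=L_jL_j^\top$ and $x=\varphi^{\otimes(\ell+m)}$. Since $\sP x=x$, we have $L_j^\top x=f_j^m\varphi^{\otimes\ell}$, and so
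\begin{equation}\label{eq:M}
 \ip x{M_jx}=f_j^{2m},\qquad M_jx=f_j^m\xi_j,\qquad|M_jx|^2\preceq C\theta^m .
\end{equation}
With the symmetric matrices $T_i=\sum_j\eps_j'\ip{a_i}{a_j}M_j$,
\[
 Q=\sum_i\eps_i\ip{x\otimes x}{(M_i\otimes T_i)(x\otimes x)} .
\]

\emph{Step 3: the conditional variance.} Let $V=\sup\pE\sum_i|T_ix|^2$, which depends only on $\eps'$. For each $i$, apply Lemma~\ref{lem:cap} with $h_j=\eps_j'\ip{a_i}{a_j}f_j^m$. Summing over $i$ and using $\sum_ia_ia_i^\top\le I$, we get
\[
 \sum_i|T_ix|^2\preceq C\sum_{s=0}^m\Bigl|\sum_j\eps_j'f_j^{2m-s}\,a_j\otimes b_{j,s}\Bigr|^2 .
\]
The vectors $v_j=a_j\otimes b_{j,s}$ satisfy $\sum_j|v_j|^2\le Cp\theta^s$. For $s\ge1$,
\[
 \sum_jv_jv_j^\top\le\frac{2p}N\,I\otimes\sum_jb_{j,s}b_{j,s}^\top\le2\theta I ,
\]
and for $s=0$ the sum is at most $I$. Lemma~\ref{lem:vector} with $r=m-s$ now gives
\[
 \E V\le C\Lambda(p\theta^m+\ell\theta^{m+1})\le C\Lambda p\theta^m .
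\]

\emph{Step 4: conclusion.} Condition on $\eps'$ and put $B_i=M_i\otimes T_i$. By \eqref{eq:M}, every $\pE$ satisfies
\[
 \pE\sum_i|B_i(x\otimes x)|^2=\pE\sum_i|M_ix|^2|T_ix|^2\le C\theta^mV .
\]
Apply Lemma~\ref{lem:khin} with $\sigma^2=C\theta^m(V+1)$ and both vectors equal to the unit vector $x\otimes x$. It gives $\|Q\|\le2\zeta\sigma$ with $\E(\zeta^2\mid\eps')\le C\ell\Lambda$. Therefore
\[
 \E\|Q\|\le C\sqrt{\ell\Lambda\,\theta^m(\E V+1)}\le C\Lambda\sqrt{\ell p}\,\theta^m=C\Lambda D_\ell .
\]
Since $p\le D_\ell$, \eqref{eq:decouple} implies \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:width}.
\end{proof}

\subsection{Proofs of the two corollaries}
By Jensen's inequality, Theorem~\ref{thm:width} also bounds Rademacher sums over any subset of the coordinates.

\begin{proof}[Proof of Corollary~\ref{cor:dev}]
Fix a bijection $i\mapsto i'$ from $S$ to $S'$. Swapping each pair $X_i,X_{i'}$ independently with probability $1/2$ preserves the law of the data and permutes the coordinates of $\cB_I$. Hence the left side of \eqref{eq:dev} has the law of
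\[
 \max_{z\in\cB_I}\sum_{i\in S}\eps_i(z_i-z_{i'}),
\]
with $\eps$ independent of the data. Given the data, its mean is at most $C\sqrt{|I|D_\ell\log n}$. Changing one sign changes it by at most $4$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{8|S|x}$ with probability at most $e^{-x}$. Take $x=\log(5n^2/\delta)\le C\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The rule is equivariant under permutations of the last $N$ examples. So the expected loss at index $2N$ equals the expected average loss on those examples. This exceeds the expected average training loss by at most
\[
 \frac1N\,\E\max_{z\in R\cB_{(0,2N]}}\sum_{i=1}^N\{\mathcal L(z_{N+i},Y_{N+i})-\mathcal L(z_i,Y_i)\}.
\]
Insert signs by swapping as above, split the sum into its two halves, and remove the loss by the contraction inequality for Rademacher sums. Theorem~\ref{thm:width} bounds the result by $CR\sqrt{D_\ell\log(2N)/N}$. Finally, $(q(X_i))_i$ is feasible, so the training loss of $\widehat z$ is at most that of $q$.
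\end{proof}

\section{Proof of the detection theorem}\label{app:detect}

\subsection{The good event}
Call a pair $(b,t)$ \emph{admissible for $j$} if $b$ is a power of two in $(0.06\Delta_j,0.13\Delta_j)$ and $t$ is a multiple of $b$ with $|t-\eta_j|<b$. There are at most four such pairs. For each, the window $I=(t-3b,t+3b]$ lies in $(\eta_{j-1},\eta_{j+1}]$. Its central parts
\[
 J_-=(t-2b,\eta_j],\qquad J_+=(\eta_j,t+2b]
\]
each contain more than $b$ indices. Let $q_j$ be the witness at $\eta_j$. Let $\Omega$ be the event on which the following statements hold.
\begin{enumerate}[label=(E\arabic*),itemsep=2pt]
\item Every window that straddles no change is inactive.
\item For every $j$, every admissible pair and every $z\in\cB_I$, we have $|\bar z_{I_\pm}-\bar z_{J_\pm}|\le\tau(6b)/b=\lambda/2$.
\item For every $j$ and every interval $I\subset(\eta_{j-1},\eta_{j+1}]$, we have $\|(q_j(X_i))_{i\in I}\|_I\le R_j$.
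\item For every $j$ and every interval $S$ inside a segment adjacent to $\eta_j$ with $|S|\ge\Delta_j/200$, the average of $q_j(X_i)$ over $S$ is within $\kappa_j/4$ of its mean, and the average of $q_j(X_i)^2$ is at most $4$.
\end{enumerate}

Statement (E1) follows from at most $n^2$ instances of \eqref{eq:dev}. For (E2), arrange $J_\pm$ in a cycle. Then $\bar z_{J_\pm}$ is the mean of the averages over all arcs of length $b$. Comparing each arc with $I_\pm$ requires at most $4n^2$ instances of \eqref{eq:dev} in total. So the probability that (E1) or (E2) fails is at most $\delta$.

Let $\mathcal G_j$ be the set on which all features of $q_j$ are bounded by one. Each observation lies next to at most two changes. Hence, except with probability $2\delta$, we have $X_i\in\mathcal G_j$ for all $j$ and all $\eta_{j-1}<i\le\eta_{j+1}$. This gives (E3).

On the same event, $q_j$ agrees at these observations with $q_j^*=q_j\mathbf 1_{\mathcal G_j}$, which is bounded by $R_j$. By Cauchy--Schwarz, the means of $q_j$ and $q_j^*$ differ by at most $\sqrt{\delta/n}\le\kappa_j/8$. By Hoeffding's inequality, the average of $q_j^*$ over $S$ deviates from its mean by more than $\kappa_j/8$ with probability at most $2\exp\{-|S|\kappa_j^2/(128R_j^2)\}$. By Chernoff's inequality, the average of $(q_j^*)^2$ exceeds $4$ with probability at most $\exp(-2|S|/R_j^2)$. There are at most $2n^2$ pairs $(j,S)$, and $\kappa_j\le2$. For large $C_1$, these probabilities therefore sum to at most $\delta$. Thus $\Pp(\Omega)\ge1-4\delta$.

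\subsection{Selection of windows}
\begin{proof}[Proof of Theorem~\ref{thm:detect}]
The first claim follows from (E1), whose proof does not use Assumption~\ref{ass:main}. The selected windows are disjoint, so they straddle distinct changes and $\widehat K\le K$.

Now work on $\Omega$. Let $h_j=\lfloor\Delta_j/100\rfloor$, which is at least $\Delta_j/200$ for large $C_1$. By (E3), (E4) and Assumption~\ref{ass:main},
\[
 W_{\eta_j,h_j}\ge\frac{h_j\kappa_j}{2R_j}>\tau(2h_j).
\]
So $(\eta_j-h_j,\eta_j+h_j]$ is active. By the selection rule, it meets a selected window of half-length at most $h_j$, possibly itself. That window lies in $(\eta_j-3h_j,\eta_j+3h_j]$, so the only change it can straddle is $\eta_j$, and by (E1) it does straddle $\eta_j$. Its center is therefore within $h_j$ of $\eta_j$. Different $j$ give different selected windows, so $\widehat K=K$.
\end{proof}

\section{Proof of the localization theorem}

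\begin{proof}[Proof of Theorem~\ref{thm:refine}]
On $\Omega$ we have $0.98\Delta_j\le\widetilde\Delta_j\le1.02\Delta_j$. Hence $0.06\Delta_j<b<0.13\Delta_j$ and $|t-\eta_j|\le b/2+\Delta_j/100<b$, so the procedure uses an admissible pair. We fix a deterministic admissible pair, analyze the estimate $\widehat\eta$ computed from it, and take a union bound at the end. We drop the index $j$.

\emph{Step 1: the fitted scores separate the central parts.} On $\Omega$, the vector $(q(X_i)/2)_{i\in I}$ is feasible in \eqref{eq:fit} by (E4). By (E3), (E4) and Assumption~\ref{ass:main},
\begin{equation}\label{eq:khat}
 \widehat\kappa\ge\kappa/4-\lambda R/2\ge\kappa/8 .
\end{equation}
Let $z$ be the maximizer and $\nu=(\bar z_{I_+}+\bar z_{I_-})/2$. By (E2),
\[
 \pm(\bar z_{J_\pm}-\nu)\ge\tfrac12(\bar z_{I_+}-\bar z_{I_-})-\tfrac\lambda2\|z\|_I=\widehat\kappa/2 .
\]
The constraint in \eqref{eq:fit} gives $\nu^2\le3$ and bounds the average of $z_i^2$ over $J_\pm$ by $6$. So the average of $(z_i-\nu)^2$ over $J_\pm$ is at most $(\sqrt6+\sqrt3)^2<18$. Clipping a number $v$ at level $a$ changes it by at most $v^2/(4a)$. With $a=18/\widehat\kappa$, we obtain $\pm\bar Z_{J_\pm}\ge\widehat\kappa/4$.

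Put $\vartheta=\widehat\kappa/144$. Then $|\vartheta Z_i|\le1/8$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
\begin{equation}\label{eq:mgf}
 \frac1{|J_\pm|}\sum_{i\in J_\pm}e^{\mp\vartheta Z_i}
 \le1-\frac{\vartheta\widehat\kappa}4+18\vartheta^2=1-\frac{\widehat\kappa^2}{1152}.
\end{equation}

\emph{Step 2: exchangeability.} Let $\Omega'\supset\Omega$ be the event that $\widehat\kappa\ge\kappa/8$ and that \eqref{eq:mgf} holds for both signs. When $\widehat\kappa>0$, the maximizer in \eqref{eq:fit} is unique. Indeed, the objective is concave and positively homogeneous, so the midpoint of two distinct maximizers could be scaled up within the ball to give a larger value.

It follows that permuting the observations in $J_+$ permutes $(Z_i)_{i\in J_+}$ and leaves $\widehat\kappa$ and $\Omega'$ unchanged. These observations are i.i.d. Conditionally on $\Omega'$, on $\widehat\kappa$ and on the unordered scores, the scores in $J_+$ are therefore in uniformly random order.

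\emph{Step 3: a maximal inequality.} Work under this conditional law. Let $S_r=\sum_{i=\eta+1}^{\eta+r}Z_i$ and $T=\lceil x/\kappa^2\rceil$. If $\widehat\eta\ge\eta+T$, then $S_r\le0$ for some $T\le r\le|J_+|$. Under sampling without replacement, $S_r/r$ is a martingale as $r$ decreases; this device goes back to \citet{serfling}. Doob's inequality for the submartingale $\exp(-\vartheta TS_r/r)$ gives
\[
 \Pp\Bigl(\min_{r\ge T}S_r\le0\Bigr)\le\E e^{-\vartheta S_T}
 \le\Bigl(\frac1{|J_+|}\sum_{i\in J_+}e^{-\vartheta Z_i}\Bigr)^T
 \le\exp\Bigl(-\frac{\kappa^2T}{64\cdot1152}\Bigr)\le e^{-10^{-5}x}.
\]
The second step is Maclaurin's inequality for elementary symmetric means. The third uses \eqref{eq:khat} and \eqref{eq:mgf}. The same argument applies to $J_-$, and a union bound over two sides and four pairs proves the tail bound. Taking $x=10^5\log(8K/\delta)$ gives the simultaneous statement.

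The procedure solves $O(n^2)$ semidefinite programs. Each involves polynomials of degree $O(k^2\ell)$ in at most $2n$ variables, which gives the stated running time.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Each factor of $q_u$ equals $\pm1$, $\E_{P^\circ}q_u=0$ and $\E_{P^u}q_u=\kappa$. The first claim follows from \eqref{eq:polar}.

The likelihood ratio of hypothesis $1$ to hypothesis $0$ is
\[
 \sum_{S\subset(\Delta,2\Delta]}\kappa^{|S|}\,\E_u\prod_{i\in S}q_u(X_i).
\]
Its terms are orthogonal under hypothesis $0$. A term with $|S|>\ell$ is also orthogonal to every function of at most $\ell$ observations. Since $\E_{P^\circ}q_uq_{u'}=\prod_{r=1}^k(\ip{u_r}{u_r'}/d')$, a term with $|S|=s$ has squared norm $\kappa^{2s}(\E\omega^s)^k$, where $\omega$ is the average of $d'$ independent signs. Also $0\le\E\omega^s\le\min\{1,s/d'\}^{s/2}$. By Cauchy--Schwarz and $\binom\Delta s\le(e\Delta/s)^s$,
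\[
 (\E_1T-\E_0T)^2\le\operatorname{Var}_0T\,\sum_{s=1}^\ell
 \Bigl(\frac{e\Delta\kappa^2}s\min\{1,s/d'\}^{k/2}\Bigr)^s .
\]
Now $p\le2kd'$, and $D_s$ is nonincreasing in $s$. So the expression in parentheses is at most $e(2k)^{k/2}\Delta\kappa^2/D_\ell$, and the sum is at most $1/100$ for small $c$.

For a general statistic, the sum runs over all $s\ge1$. When $\ell=p$, the same bound applies to the terms with $s>p$, because $1/s\le1/p=1/D_p$.
\end{proof}

\end{document}
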